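\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\hRad}{\hat{\mathfrak{R}}}
\newcommand{\bB}{\bar{B}}
\newcommand{\nH}[1]{\left\|#1\right\|_{\cH}}

\title{\textbf{Optimal Generalization Bounds with Mixture Data}}
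\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data are often pooled from several sub-populations, and one would like to predict the generalization error on the pooled data from the behavior of each sub-population. Vardhan, Ghosh and Mazumdar (2025) proposed a bound in terms of the Rademacher complexity $r$ under one component of the mixture, the worst-case Rademacher complexity $B$, and a total variation distance. We find the best possible bound in terms of the component complexities and the worst-case complexity. It is the value of an explicit convex program, and for every nonatomic mixture it is attained in the limit, constants included. We show that the linear dependence on total variation stated earlier is false, and that it becomes true with the Hellinger distance. We also obtain a necessary and sufficient condition for a mixture to generalize like one of its components. For mixtures of Gaussians and of hyperplanes, the tolerable heterogeneity grows from $r/B$ to $1/\sqrt{\log(B/r)}$ and $1/\log(B/r)$ respectively, and both thresholds are sharp. Finally, we compare the generalization errors on mixed and homogeneous samples from both sides, with leading constant one.
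\end{abstract}

\section{Introduction}

Classical learning theory treats a training set as a sample from one population. In federated learning \cite{mcmahan}, medical studies and many other applications, the training set is assembled from sources that differ from one another. A mixture distribution is the simplest model of this situation. It raises a basic question: if a class generalizes well on the individual sources, how well does it generalize on their mixture?

We use the setting of Vardhan, Ghosh and Mazumdar \cite{VGM}. Let $\cD_1,\dots,\cD_m$ be distributions on $\cZ=\mathcal X\times\mathcal Y$, and let $\tD=\sum_j a_j\cD_j$ with $a_j>0$ and $\sum_ja_j=1$. The learner receives $n$ independent samples $z_i=(x_i,y_i)$ from $\tD$. For a class $\cF$ and a loss $\ell$, write $L_n(f)$ and $L(f)$ for the empirical and population losses. The generalization error is
\[
\Delta_n=\sup_{f\in\cF}|L_n(f)-L(f)|,
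\]
and the excess risk of empirical risk minimization is at most $2\Delta_n$. A superscript $(j)$ means that $\tD$ is replaced by $\cD_j$.

Suppose the losses are bounded by $b$. Let $\Rad_n$ be the Rademacher complexity of the loss class, let $B(n)$ be its largest empirical Rademacher complexity, and put $\gamma_j=\|\cD_j-\tD\|_{TV}$. The main generalization result of \cite{VGM}, Theorem II.3 there, states that with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:old}
\Delta_n\le 2\Rad_n^{(j)}+4\gamma_jB(n)+b\sqrt{2t/n}.
\end{equation}
It concludes that the mixture may be treated as homogeneous when $\gamma_j\lesssim \Rad_n^{(j)}/B(n)$.

We will see that this criterion is too optimistic for some mixtures and far too pessimistic for others. Total variation does not distinguish a region that $\cD_j$ misses entirely from one that it only underweights. The following quantity does, and it lets several components cover the mixture together.

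\begin{definition}[Coverage functional]\label{def:psi}
Let $p_j=d\cD_j/d\tD$ and $\omega_j=\min\{1,p_j\}$. For $\kappa,\mathbf r\in[0,\infty)^m$ and $B\ge0$, define
\[
\rho(\kappa)=\Big\|\Big(1-\sum_{j}\kappa_j\omega_j\Big)_+\Big\|_{L^2(\tD)},
\qquad
\Psi(\mathbf r,B)=\inf_{\kappa\in[0,\infty)^m}\Big\{\sum_j\kappa_jr_j+B\rho(\kappa)\Big\}.
\]
\end{definition}

In this convex program one buys $\kappa_j$ copies of $\cD_j$ at price $r_j$ each. The part of $\tD$ that remains uncovered is charged at the worst-case price $B$.

\subsection{Summary of Contributions}

\textbf{Generalization with mixtures:} In Section~\ref{sec:gen} we bound the Rademacher complexity and the generalization error of the mixture by $\Psi$, under the hypotheses of \eqref{eq:old}. One particular choice of $\kappa$ gives \eqref{eq:old}, up to a constant, with the Hellinger distance in place of $\gamma_j$. We also show that \eqref{eq:old} is false as stated, and determine the correct dependence on total variation.

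\textbf{Optimality for each mixture:} In Section~\ref{sec:opt} we show that $\Psi$ cannot be replaced by any smaller function. This holds separately for every nonatomic mixture and all positive values of the complexities. It yields a necessary and sufficient condition for treating a mixture as a single distribution.

\textbf{Mixtures of Gaussians and hyperplanes:} In Section~\ref{sec:special} we find the homogeneous range of these two models. It depends only logarithmically on the ratio $\Rad_n^{(j)}/B(n)$, whereas the range in \cite{VGM} is proportional to this ratio.

We do not revisit the least squares results of \cite{VGM}.

\subsection{Other related work}

The closest work is \cite{VGM}, and we know of no later sharpening of \eqref{eq:old}. Zhang et al.\ \cite[Sec.~7]{zhang} point out that the Rademacher complexity of a mixture is not convex in the weights, so the largest component complexity need not bound it. Corollary~\ref{cor:cover} gives the exact factor that is lost. Xia and Klusowski \cite{xia} transfer Rademacher bounds between distributions by a coupling. They study risk under a target distribution and pay $b$ times a total variation distance.

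Our proofs use several known ideas. Rejection sampling is used to compare samples with a bounded likelihood ratio in smoothed online learning \cite{HRS,BDGR}, and Block and Polyanskiy \cite{BP} extend this to $f$-divergences by truncating the ratio. Moments of likelihood ratios play a similar role in importance weighting \cite{CMM}. Lemma~\ref{lem:B} adapts Pisier's observation, reported in \cite{james}, that equal-norm type~2 implies type~2. The passage from $n$ to $2n$ points in Theorem~\ref{thm:main} follows the maximum discrepancy argument of \cite{BM}. The use of smaller sample sizes in Proposition~\ref{prop:tv} is in the spirit of multiplier inequalities \cite{HW}. To our knowledge, the functional $\Psi$, its exact optimality, and the two-sided comparison of Theorem~\ref{thm:couple} are new.

\medskip
\noindent\emph{Notation:} We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$, and $e_j$ for the $j$th coordinate vector. The $\sigma_i$ are independent uniform signs, and $\delta_z$ is the point mass at $z$. For a class $\cH$ and a finite signed measure $\mu$, put $\mu h=\int h\,d\mu$ and $\nH{\mu}=\sup_{h\in\cH}|\mu h|$. The Hellinger distance between $\cD_j$ and $\tD$ is $H_j=\|1-\sqrt{p_j}\|_{L^2(\tD)}$.

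\section{Generalization Bounds for Mixture Data}\label{sec:gen}

Let $\cH=\ell\circ\cF$ and $b=\sup_{h,z}|h(z)|<\infty$. As in \cite{VGM}, no further structure is used, so $\cH$ may be any uniformly bounded class of measurable functions on $\cZ$. For measurability we take it to be countable or pointwise separable. Define
\[
\hRad_n=\frac1n\E_\sigma\nH{\sum_{i=1}^n\sigma_i\delta_{z_i}},\qquad
\Rad_n=\E_{\tD}\hRad_n,\qquad B(n)=\sup_{z_1,\dots,z_n\in\cZ}\hRad_n .
\]
The constants in our results become exact with a weighted version of $B(n)$:
\[
\bB(n)=\sup\Big\{\frac1n\E_\sigma\nH{\sum_{i=1}^n\sigma_i\alpha_i\delta_{z_i}}:\ z_1,\dots,z_n\in\cZ,\ \sum_i\alpha_i^2\le n\Big\}.
\]
The next lemma shows that this introduces no new assumption. The proofs of all numbered results are in the Appendix.

\begin{lemma}\label{lem:B}
For every class, $B(n)\le\bB(n)\le2\sqrt2\,B(n)$. Also $\bB(2n)\le\bB(n)$ and $b/\sqrt n\le\bB(n)$.
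\end{lemma}

In the three examples of \cite{VGM}, the usual bounds on $B(n)$ hold for $\bB(n)$ as well.

\emph{Case I: Linear functions with $\|w\|_2\le W_2$ and $\|x\|_2\le R$.} Since $\E\|\sum_i\sigma_i\alpha_ix_i\|_2^2\le nR^2$, we have $\bB(n)\le W_2R/\sqrt n$.

\emph{Case II: Linear functions on $\R^d$ with $\|w\|_1\le W_1$ and $\|x\|_\infty\le X_\infty$.} Massart's finite class lemma gives $\bB(n)\le W_1X_\infty\sqrt{2\log(2d)/n}$.

\emph{Case III: Bounded functions.} Since $\sum_i|\alpha_i|\le n$, we have $\bB(n)\le b$.

\subsection{Rademacher complexity of a mixture}

Collect the component complexities in the vector $\mathbf R_n=(\Rad_n^{(1)},\dots,\Rad_n^{(m)})$.

\begin{proposition}\label{prop:rad}
For every mixture, class and sample size, $\Rad_n\le\Psi(\mathbf R_n,\bB(n))$.
\end{proposition}

Simple choices of $\kappa$ give explicit bounds. For $K\ge1$, let
\[
\pi_j(K)=\tD\{p_j<1/K\}
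\]
be the mass of the region that $\cD_j$ underweights by more than a factor $K$.

\begin{corollary}\label{cor:explicit}
For all $j\in[m]$ and $K\ge1$,
\[
\Psi(\mathbf r,B)\le\min\Big\{r_j+2H_jB,\quad r_j+\sqrt{\gamma_j}\,B,\quad Kr_j+\sqrt{\pi_j(K)}\,B\Big\}.
\]
\end{corollary}

\subsection{Consequences for the generalization error}

Let $\mathbf G_n=(\E\Delta_n^{(1)},\dots,\E\Delta_n^{(m)})$ be the vector of homogeneous generalization errors, and put $\varepsilon_n=b\sqrt{2/n}$. The following is our main upper bound.

\begin{theorem}\label{thm:main}
For every mixture, class, sample size and $t>0$, with probability at least $1-e^{-t}$,
\[
\Delta_n\le\min\Big\{2\Psi\big(\mathbf R_n,\bB(n)\big),\ \ \Psi\big(\mathbf G_n+\varepsilon_n\mathbf 1,\ 2\bB(2n)+\varepsilon_n\big)\Big\}+b\sqrt{2t/n}.
\]
In particular, on the same event, for all $j\in[m]$,
\begin{equation}\label{eq:hell}
\Delta_n\le2\Rad_n^{(j)}+4H_j\bB(n)+b\sqrt{2t/n}.
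\end{equation}
\end{theorem}

\textbf{Discussion:} The first term of the minimum uses the same complexities as \eqref{eq:old}. Apart from $\varepsilon_n$, the second is never larger, because $\E\Delta_n^{(j)}\le2\Rad_n^{(j)}$ and $\bB(2n)\le\bB(n)$. Section~\ref{sec:opt} shows that the second term is exact.

Corollary II.4 of \cite{VGM} compares $\Delta_n$ with $\Delta_n^{(j)}$ from one side and up to a constant factor. We can compare the two random variables directly.

\begin{theorem}\label{thm:couple}
Fix $j\in[m]$. There is a coupling of a sample from $\tD^n$ with a sample from $\cD_j^n$ such that, for every class and every $t>0$, with probability at least $1-4e^{-t}$,
\[
\big|\Delta_n-\Delta_n^{(j)}\big|\le3\min\{2H_j,\sqrt{\gamma_j}\}\,\bB(n)+12b\sqrt{\frac{\gamma_jt}{n}}+\frac{4bt}{n}.
\]
\end{theorem}

Here even the fluctuation term of order $n^{-1/2}$ vanishes with the heterogeneity.

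\subsection{The dependence on total variation}

Inequality \eqref{eq:old} is derived from Proposition II.1 of \cite{VGM}, which states that $\Rad_n\le\Rad_n^{(j)}+2\gamma_jB(n)$. Its proof uses $\gamma_j$ as the total variation distance between the laws of the two \emph{whole samples}. That distance can be close to one as soon as $n\gamma_j$ is large. The next example shows that the conclusion itself fails.

\begin{remark}[A counterexample to \eqref{eq:old}]
Let $\gamma=1/100$, $\mathcal X=\{0,1,\dots,n^3\}$ and $y\equiv0$, with the zero-one loss. Let $\cF$ consist of the indicators of subsets of $[n^3]$ with at most $\gamma n$ elements. Mix $\cD_1=\delta_0$ and $\cD_2=(1-2\gamma)\delta_0+2\gamma\,\mathrm{Unif}[n^3]$ with equal weights. Then $\gamma_1=\gamma_2=\gamma$ and $\Rad_n^{(1)}=0$. Each $f\in\cF$ has $\sum_xf(x)^2\le\gamma n$, so $B(n)\le\sqrt\gamma$ by Case~I. Thus \eqref{eq:old} with $t=\log n$ would give $\Delta_n\le0.004+o(1)$ with probability tending to one.

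Let $N\sim\mathrm{Bin}(n,\gamma)$ count the nonzero sample points. Some $f\in\cF$ equals one on at least $\min\{N,\lfloor\gamma n\rfloor\}$ of them, while $L(f)\le n^{-2}$. Hence $\Delta_n\ge0.009$ with probability tending to one, a contradiction.
\end{remark}

Corollary~\ref{cor:explicit} repairs the statement by replacing $\gamma_j$ with $\sqrt{\gamma_j}$. A second repair evaluates $B$ at the number of atypical samples.

\begin{proposition}\label{prop:tv}
Let $\gamma_j\le\gamma$ and $k=\max\{1,\lfloor\gamma n\rfloor\}$. Then
\[
\Rad_n\le\Rad_n^{(j)}+2\gamma B(k),
\]
and \eqref{eq:old} holds with $\gamma B(k)$ in place of $\gamma_jB(n)$. Conversely, suppose all functions in $\cH$ vanish at a common point. Then for every $n$ and $0<\gamma\le1/2$ there is a two-component mixture with $\gamma_1,\gamma_2\le\gamma$, $\Rad_n^{(1)}=0$ and $\Rad_n\ge\frac25\gamma B(k)$.
\end{proposition}

\section{Optimality and the Homogeneous Range}\label{sec:opt}

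We now fix the mixture and show that no improvement of $\Psi$ is possible.

\begin{theorem}\label{thm:opt}
Let $\tD$ be any nonatomic mixture. Let $\mathbf r\in(0,\infty)^m$, $B>0$ and $v<\Psi(\mathbf r,B)$. There are finite classes $\cH_n^+\subseteq\cH_n$, bounded uniformly in $n$, such that:
\begin{enumerate}
\item[(a)] For $\cH_n$ and all large $n$, we have $\Rad_n^{(j)}\le r_j$ for every $j$, $\bB(n)\le B$, and $\Rad_n>v$.
\item[(b)] For $\cH_n^+$ and all large $n$, we have $\E\Delta_n^{(j)}\le r_j$ for every $j$ and $2\bB(2n)\le B$. Moreover $\Pr(\Delta_n>v)\to1$.
\end{enumerate}
\end{theorem}

\textbf{Discussion:} Suppose a nondecreasing function $\varphi$ satisfies $\Rad_n\le\varphi(\mathbf R_n,\bB(n))$ for all classes and all $n$. It may depend on the mixture in any way. Part (a) shows that $\varphi\ge\Psi$ at all positive arguments. Since $\varepsilon_n\to0$, part (b) shows likewise that the second term in Theorem~\ref{thm:main} is asymptotically attained. The first term is attained up to the symmetrization factor $2$, because $\cH_n^+\subseteq\cH_n$.

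\begin{remark}
The extremal classes grow with $n$, so a particular fixed class may behave better. A mixture with atoms may also behave better. However, appending an independent uniform covariate makes any mixture nonatomic without changing the joint law of the $p_j$. So no better bound can be expressed through that law.
\end{remark}

We can now decide when a mixture may be treated as one of its components.

\begin{definition}
Fix $j\in[m]$, $r,B>0$ and $K\ge1$. The mixture is \emph{$K$-homogeneous} if $\Rad_n\le Kr$ for every $n$ and every class with $\Rad_n^{(j)}\le r$ and $\bB(n)\le B$.
\end{definition}

\begin{corollary}\label{cor:iff}
Consider the condition
\begin{equation}\label{eq:crit}
\pi_j(K)\le(Kr/B)^2.
\end{equation}
If \eqref{eq:crit} holds, the mixture is $2K$-homogeneous. Conversely, a nonatomic $K$-homogeneous mixture satisfies \eqref{eq:crit} with $2K$ in place of $K$.
\end{corollary}

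\begin{remark}
If only $\gamma_j$ is known, the correct threshold is $\gamma_j\lesssim(r/B)^2$. It is sufficient by Corollary~\ref{cor:explicit}. For necessity, take mutually singular nonatomic laws $P$ and $\mu$, and mix $\cD_1=P$ and $\cD_2=(1-2\gamma)P+2\gamma\mu$ equally. Then $\pi_1(K)=\gamma_1=\gamma$ for every $K\ge1$.
\end{remark}

One may also ask for a bound that does not involve the worst-case complexity at all.

\begin{corollary}\label{cor:cover}
Let $C^*=\min\{\sum_j\kappa_j:\kappa\ge0,\ \sum_j\kappa_j\omega_j\ge1\ \tD\text{-a.e.}\}$. Then
\[
\Rad_n\le C^*\max_j\Rad_n^{(j)},\qquad C^*\le\min\Big\{m,\ \max_j\|p_j\|_\infty\Big\}.
\]
For a nonatomic mixture, $C^*$ is the smallest constant for which the first inequality holds for all classes and all $n$.
\end{corollary}

For example, suppose each $\cD_j$ is $\tD$ conditioned on a set of mass $1/2$. Then every $\gamma_j$ equals $1/2$, and a bound based on any single component must pay at least $\bB(n)/\sqrt2$. Using all components gives $\Rad_n\le2\max_j\Rad_n^{(j)}$, however large $m$ is.

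\section{Mixtures of Gaussians and of Hyperplanes}\label{sec:special}

In standard statistical models, $\pi_j(2)$ is exponentially small in the inverse separation. We treat two such models.

\medskip
\noindent\emph{Mixture of Gaussians:} Under $\cD_j$, let $x\sim\mathcal N(\mu_j,\Sigma)$ with $\Sigma$ positive definite, and let the law of $y$ given $x$ be the same for all $j$. Put $\tau=\max_{j,k}\|\Sigma^{-1/2}(\mu_j-\mu_k)\|_2$.

\medskip
\noindent\emph{Mixture of hyperplanes:} This is the model of \cite[Sec.~IV]{VGM} with Gaussian noise. Under $\cD_j$, let $x\sim\mathcal N(0,\nu^2I_d)$ and $y=\langle w_j^\star,x\rangle+\xi$, where $\xi\sim\mathcal N(0,\zeta^2)$ is independent of $x$. Put $\tau=(\nu/\zeta)\max_{j,k}\|w_j^\star-w_k^\star\|_2$.

\begin{theorem}\label{thm:special}
Let $0<\tau\le1/2$. Put $\phi(\tau)=e^{-1/(17\tau^2)}$ for Gaussians and $\phi(\tau)=2^{-1/(8\tau)}$ for hyperplanes. For every bounded loss class and every $j$, we have $\Rad_n\le2\Rad_n^{(j)}+\phi(\tau)\bB(n)$, and with probability at least $1-e^{-t}$,
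\[
\Delta_n\le4\Rad_n^{(j)}+2\phi(\tau)\bB(n)+b\sqrt{2t/n}.
\]
Conversely, suppose such a mixture has two equally weighted components and is $K$-homogeneous, with $B>2Kr$. Then, for a constant $C_K$ depending only on $K$,
\[
\tau^2\le\frac{C_K}{\log(B/(2Kr))}\quad\text{for Gaussians},\qquad
\tau\le\frac{C_K}{\log(B/(2Kr))}\quad\text{for hyperplanes}.
\]
\end{theorem}

\begin{remark}
With two equally weighted components, $\gamma_j$ is of order $\tau$ in both models. The criterion of \cite{VGM} therefore requires $\tau\lesssim r/B$. For large $B/r$, the true ranges are $\tau\lesssim1/\sqrt{\log(B/r)}$ and $\tau\lesssim1/\log(B/r)$. The upper bounds depend on neither the dimension nor the number of components.
\end{remark}

\appendix
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs for the Generalization Bounds}

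We use the following standard facts \cite{LT,BLM}.
\begin{itemize}
\item \emph{Contraction.} If $|\alpha_i|\le|\beta_i|$ for all $i$, then $\E_\sigma\nH{\sum_i\sigma_i\alpha_i\delta_{z_i}}\le\E_\sigma\nH{\sum_i\sigma_i\beta_i\delta_{z_i}}$. In particular, deleting terms does not increase a Rademacher average.
\item \emph{Symmetrization.} For any class and any distribution, $\E\Delta_n\le2\Rad_n$.
\item \emph{Bounded differences.} Suppose a function $F$ of independent variables changes by at most $d_i$ when the $i$th variable changes. Then $\mathrm{Var}\,F\le\frac14\sum_id_i^2$ and $\Pr(F>\E F+s)\le\exp(-2s^2/\sum_id_i^2)$. Taking $d_i=2b/n$ gives
\begin{equation}\label{eq:mcd}
\Pr\big(\Delta_n>\E\Delta_n+b\sqrt{2t/n}\big)\le e^{-t}.
\end{equation}
\end{itemize}

Throughout, the $z_i$ are independent with law $Q$, and $Q_n=\frac1n\sum_{i\le n}\delta_{z_i}$. Unless stated otherwise, $Q=\tD$. For a bounded function $u$, let $u\cdot Q$ be the measure with density $u$, let $\|u\|_2=\|u\|_{L^2(Q)}$, and put
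\[
U[u]=\frac1n\sum_{i=1}^nu(z_i)\delta_{z_i}-u\cdot Q.
\]
The map $U$ is linear and $\Delta_n=\nH{U[1]}$. By the definition of $\bB$, scaling and Jensen's inequality, for every $N\ge1$,
\begin{equation}\label{eq:weight}
\E\nH{\sum_{i=1}^N\sigma_iu(z_i)\delta_{z_i}}\le\sqrt N\,\bB(N)\,\E\Big(\sum_{i=1}^Nu(z_i)^2\Big)^{1/2}\le N\bB(N)\|u\|_2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:B}}

The weights $\alpha=(1,\dots,1)$ and $\alpha=(\sqrt n,0,\dots,0)$ give the two lower bounds on $\bB(n)$.

Now let $\sum_i\alpha_i^2\le n$ and $k_i=\lceil\alpha_i^2\rceil$, so that $\sum_ik_i\le2n$. Let $S_i$ be a sum of $k_i$ fresh independent signs. It has the same law as $\sigma_i|S_i|$, and Khintchine's inequality with its best constant \cite{szarek} gives $\E|S_i|\ge\sqrt{k_i/2}\ge|\alpha_i|/\sqrt2$. By contraction and Jensen's inequality,
\[
\E\nH{\sum_i\sigma_i\alpha_i\delta_{z_i}}\le\sqrt2\,\E\nH{\sum_i\sigma_i(\E|S_i|)\delta_{z_i}}\le\sqrt2\,\E\nH{\sum_iS_i\delta_{z_i}}.
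\]
The last sum is an unweighted Rademacher sum over at most $2n$ points, counted with repetition. Splitting it into two sums of at most $n$ points bounds its expected norm by $2nB(n)$.

Finally, split a vector $\alpha\in\R^{2n}$ with $\sum_i\alpha_i^2\le2n$ into halves $\alpha',\alpha''$. Its Rademacher average is at most $\sqrt n\,\bB(n)(\|\alpha'\|_2+\|\alpha''\|_2)\le2n\bB(n)$. Hence $\bB(2n)\le\bB(n)$. \qed

\subsection{A thinning lemma}

Let $P$ be a probability measure, and let $\theta:\cZ\to[0,1]$ satisfy $\theta\cdot Q\le P$. Choose a probability measure $\mu$ with $P=\theta\cdot Q+(1-Q\theta)\mu$. Independently for each $i$, draw $\eta_i\sim\mathrm{Bernoulli}(\theta(z_i))$ and an independent $z_i''\sim\mu$. Set $z_i'=z_i$ if $\eta_i=1$, and $z_i'=z_i''$ otherwise. The $z_i'$ are independent with law $P$. Write $P_n$ for their empirical measure and $\mathbf z=(z_1,\dots,z_n)$.

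\begin{lemma}\label{lem:thin}
In this construction,
\begin{gather}
\E\nH{\sum_i\sigma_i\theta(z_i)\delta_{z_i}}\le\E\nH{\sum_i\sigma_i\delta_{z_i'}},\label{eq:thin1}\\
U[\theta]=\E[P_n-P\mid\mathbf z]+(Q_n\theta-Q\theta)\,\mu.\label{eq:thin2}
\end{gather}
\end{lemma}

\begin{proof}
By Jensen's inequality, the left side of \eqref{eq:thin1} is at most $\E\nH{\sum_i\sigma_i\eta_i\delta_{z_i}}$. Since $\eta_i\delta_{z_i}=\eta_i\delta_{z_i'}$, contraction gives \eqref{eq:thin1}. For \eqref{eq:thin2}, average the identities $\E[\delta_{z_i'}\mid\mathbf z]=\theta(z_i)\delta_{z_i}+(1-\theta(z_i))\mu$ over $i$ and subtract $P=\theta\cdot Q+(1-Q\theta)\mu$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rad} and Corollary~\ref{cor:explicit}}

Fix $\kappa$. Put $s=\sum_j\kappa_j\omega_j$, $\theta_j=\omega_j/\max\{1,s\}$ and $u=(1-s)_+$. Then
\begin{equation}\label{eq:split}
1=\sum_j\kappa_j\theta_j+u,\qquad0\le\theta_j\le1,\qquad\theta_j\cdot Q\le\cD_j,\qquad\|u\|_2=\rho(\kappa).
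\end{equation}
By the triangle inequality, \eqref{eq:thin1} with $P=\cD_j$, and \eqref{eq:weight},
\begin{align*}
n\Rad_n&\le\sum_j\kappa_j\E\nH{\sum_i\sigma_i\theta_j(z_i)\delta_{z_i}}+\E\nH{\sum_i\sigma_iu(z_i)\delta_{z_i}}\\
&\le n\sum_j\kappa_j\Rad_n^{(j)}+n\bB(n)\rho(\kappa).
\end{align*}
Taking the infimum over $\kappa$ proves the proposition.

For the corollary, first take $\kappa=e_j$. Then $u=(1-p_j)_+$ lies in $[0,1]$ and has mean $\gamma_j$, so $\|u\|_2\le\sqrt{\gamma_j}$. Also $u\le2(1-\sqrt{p_j})_+$, so $\|u\|_2\le2H_j$. Next take $\kappa=Ke_j$. Then $u\le\mathbf 1\{p_j<1/K\}$, so $\|u\|_2\le\sqrt{\pi_j(K)}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:mcd}, it suffices to bound $\E\Delta_n$ by each term of the minimum. The first bound follows from symmetrization and Proposition~\ref{prop:rad}. Corollary~\ref{cor:explicit} then gives \eqref{eq:hell}.

For the second bound, fix $\kappa$. By \eqref{eq:split}, $\Delta_n\le\sum_j\kappa_j\nH{U[\theta_j]}+\nH{U[u]}$. Since $\nH{\mu}\le b$ for any probability measure $\mu$, \eqref{eq:thin2} and Jensen's inequality give
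\[
\E\nH{U[\theta_j]}\le\E\Delta_n^{(j)}+b\,\E|Q_n\theta_j-Q\theta_j|\le\E\Delta_n^{(j)}+\varepsilon_n .
\]

For the remainder, take $2n$ samples from $Q$, put $X_i=u(z_i)\delta_{z_i}$, and define
\[
A_k=\E\nH{\sum_{i\le k}X_i-\sum_{k<i\le2n}X_i}\qquad(0\le k\le2n).
\]
Jensen's inequality gives $n\E\nH{U[u]}\le A_n$. The triangle inequality gives $|A_k-A_n|\le2|k-n|\,b\|u\|_2$. Let $N$ be the number of positive signs among $\sigma_1,\dots,\sigma_{2n}$. By exchangeability, $\E A_N=\E\nH{\sum_{i\le2n}\sigma_iX_i}$. Using $\E|N-n|\le\sqrt{n/2}$ and \eqref{eq:weight}, we obtain
\[
A_n\le\E A_N+b\sqrt{2n}\,\|u\|_2\le n\big(2\bB(2n)+\varepsilon_n\big)\rho(\kappa).
\]
Add the bounds and take the infimum over $\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:couple}}

We need a form of the standard martingale Bernstein bound.

\begin{lemma}\label{lem:mgf}
Let $F$ be a bounded function of independent variables $\xi_1,\dots,\xi_n$, let $a>0$, and let $u$ take values in $[0,1]$. Suppose that replacing any one argument $x$ by $x'$ changes $F$ by at most $a(u(x)+u(x'))$. Then, for $0\le\lambda\le1$,
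\[
\log\E e^{\lambda(F-\E F)/a}\le\lambda^2\sum_i\E u(\xi_i).
\]
\end{lemma}

\begin{proof}
Fix $\xi_1,\dots,\xi_{i-1}$. Let $g(x)$ be the average of $F/a$ over $\xi_{i+1},\dots,\xi_n$ when $\xi_i=x$. Then $g(x)-u(x)\le g(x')+u(x')$ for all $x,x'$. Hence $c=\inf(g+u)$ satisfies $|g-c|\le u$. Put $Y=g(\xi_i)-c$. Since $e^y-1-y\le y^2$ for $|y|\le1$,
\[
\log\E e^{\lambda(Y-\E Y)}\le\E[e^{\lambda Y}-1-\lambda Y]\le\lambda^2\E u(\xi_i).
\]
Here $Y-\E Y$ is the $i$th Doob martingale difference of $F/a$. Iterating over $i$ proves the claim.
\end{proof}

Write $\gamma=\gamma_j$. We may assume $\gamma,b>0$. Let $(P,Q)$ be either $(\cD_j,\tD)$ or $(\tD,\cD_j)$. Apply the thinning construction with $\theta=d(P\wedge Q)/dQ$, so that $\mu=(P-Q)_+/\gamma$. The law of $(z_i,z_i')$ is $P\wedge Q$ placed on the diagonal, plus $(Q-P)_+\otimes(P-Q)_+/\gamma$. Both choices of $(P,Q)$ therefore give the same coupling, the usual maximal one. It suffices to bound $\Delta-\Delta'$ from above with probability $1-2e^{-t}$, where $\Delta=\nH{Q_n-Q}$ and $\Delta'=\nH{P_n-P}$.

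Let $u=1-\theta$. Then $Qu=\gamma$, and $\|u\|_2\le\min\{2H_j,\sqrt\gamma\}$ as in the proof of Corollary~\ref{cor:explicit}. By \eqref{eq:thin2},
\[
Q_n-Q=\E[P_n-P\mid\mathbf z]+V,\qquad V=U[u]-(Q_nu-Qu)\mu .
\]
So $\Delta\le\E[\Delta'\mid\mathbf z]+\nH V$, that is,
\[
\Delta-\Delta'\le\E\nH V+Y_1+Y_2,\qquad Y_1=\nH V-\E\nH V,\quad Y_2=\E[\Delta'\mid\mathbf z]-\Delta' .
\]
Symmetrization for the class $\{uh:h\in\cH\}$, \eqref{eq:weight} and Lemma~\ref{lem:B} give
\[
\E\nH V\le2\bB(n)\|u\|_2+b\|u\|_2/\sqrt n\le3\bB(n)\|u\|_2 .
\]

Put $a=2b/n$ and let $0\le\lambda\le1$. Up to a nonrandom measure, $V$ equals $\frac1n\sum_iu(z_i)(\delta_{z_i}-\mu)$. Lemma~\ref{lem:mgf} therefore gives $\E e^{\lambda Y_1/a}\le e^{\lambda^2n\gamma}$.

For $Y_2$, condition on $\mathbf z$ and regard $-\Delta'$ as a function of the independent pairs $(\eta_i,z_i'')$. Replacing one pair changes it by at most $a$, and leaves it unchanged if $\eta_i=1$ before and after. So Lemma~\ref{lem:mgf} applies with the weight $1-\eta_i$, whose conditional mean is $u(z_i)$. Using $e^y\le1+2y$ on $[0,1]$,
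\[
\E e^{\lambda Y_2/a}\le\E\exp\Big(\lambda^2\sum_iu(z_i)\Big)\le e^{2\lambda^2n\gamma}.
\]
Take $\lambda=\min\{1,\sqrt{t/(2n\gamma)}\}$. By Markov's inequality, each of $Y_1,Y_2$ is at most
\[
a(2\lambda n\gamma+t/\lambda)\le a\big(2\sqrt{2n\gamma t}+t\big)
\]
with probability at least $1-e^{-t}$. On both events, $Y_1+Y_2\le8\sqrt2\,b\sqrt{\gamma t/n}+4bt/n$. \qed

\subsection{Proof of Proposition~\ref{prop:tv}}

\emph{Upper bound.} Apply the thinning construction with $P=\cD_j$ and $\theta=\omega_j$. By contraction, the points with $\eta_i=1$ contribute at most $n\Rad_n^{(j)}$ to $n\Rad_n$. There are $N\sim\mathrm{Bin}(n,\gamma_j)$ other points. Splitting them into $\lceil N/k\rceil$ groups of size at most $k$ gives
\[
n\Rad_n\le n\Rad_n^{(j)}+kB(k)\,\E\lceil N/k\rceil .
\]
If $k=1$, then $k\E\lceil N/k\rceil\le\gamma n$. Otherwise $k\le\gamma n$, and $k\E\lceil N/k\rceil\le\gamma n+k\le2\gamma n$. The bound on $\Delta_n$ follows from symmetrization and \eqref{eq:mcd}.

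\emph{Lower bound.} Let $z_0$ be the common zero. For points $v_1,\dots,v_k\in\cZ$, put $\mu=\frac1k\sum_l\delta_{v_l}$. Mix $\cD_1=\delta_{z_0}$ and $\cD_2=(1-2\gamma)\delta_{z_0}+2\gamma\mu$ equally. Then $\gamma_1,\gamma_2\le\gamma$ and $\Rad_n^{(1)}=0$.

Each draw from the mixture selects the index $l$ with probability $\gamma/k$. Put $x=\gamma n/k\in(0,2)$. Each index is selected at least once with probability
\[
q\ge1-e^{-x}\ge\tfrac12(1-e^{-2})x\ge0.43\,x.
\]
Keep only the first occurrence of each index. By contraction and then Jensen's inequality,
\[
n\Rad_n\ge\E\nH{\sum_l\sigma_l\mathbf 1\{l\text{ is selected}\}\delta_{v_l}}\ge q\,\E\nH{\sum_l\sigma_l\delta_{v_l}}.
\]
Choose the $v_l$ so that the last expectation is at least $\frac{40}{43}kB(k)$. \qed

\section{Proofs for Optimality}

\subsection{Proof of Theorem~\ref{thm:opt}}

\paragraph{The dual program.}
The set $\mathcal C=\{c\in L^2(Q):c\ge0,\ \|c\|_2\le B\}$ is convex and weakly compact. By Cauchy--Schwarz, $B\rho(\kappa)=\max_{c\in\mathcal C}Q[c(1-\sum_j\kappa_j\omega_j)]$. Hence
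\[
\Psi(\mathbf r,B)=\inf_{\kappa\ge0}\max_{c\in\mathcal C}\Big\{Qc+\sum_j\kappa_j\big(r_j-Q[c\,\omega_j]\big)\Big\}.
\]
The expression in braces is affine and continuous in each variable, both domains are convex, and one is compact. Sion's minimax theorem \cite{sion} lets us exchange the two operations, which gives
\[
\Psi(\mathbf r,B)=\sup\big\{Qc:\ c\in\mathcal C,\ Q[c\,\omega_j]\le r_j\text{ for all }j\big\}.
\]
Approximate a nearly optimal $c$ from below by a simple function, and multiply it by a constant slightly less than one. We obtain a simple function $c\ge0$ with
\begin{equation}\label{eq:strict}
Qc>v,\qquad\|c\|_2<B,\qquad Q[c\,\omega_j]<r_j\quad(j\in[m]).
\end{equation}
Let $b_0=\max c$ and $a_0=\min_ja_j$.

\paragraph{The classes.}
Partition $\cZ$ into finitely many cells $E_l$, independent of $n$, on each of which $c$ equals a constant $c_l$ and every indicator $\mathbf 1\{p_j>1\}$ is constant. Put $q_l=Q(E_l)$. On each cell, either $\omega_j=p_j\le1$ throughout or $\omega_j=1<p_j$ throughout. Therefore
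\begin{equation}\label{eq:cell}
\min\{\cD_j(E_l),q_l\}=Q[\omega_j\mathbf 1_{E_l}].
\end{equation}

As $Q$ is nonatomic, we can split each cell into $n^3$ \emph{pieces} of equal $Q$-measure. Put $k_l=\lfloor nq_l\rfloor$. Let $\cH_n$ consist of the functions that are constant on each piece and that, within each cell $E_l$, take values in $\{0,\pm c_l\}$ and are nonzero on at most $k_l$ pieces. Let $\cH_n^+$ consist of the nonnegative members of $\cH_n$. Both classes are finite and bounded by $b_0$. Writing $h(I)$ for the value of $h$ on the piece $I$, we have
\begin{equation}\label{eq:l2}
\sum_Ih(I)^2\le\sum_lk_lc_l^2\le n\|c\|_2^2\qquad(h\in\cH_n).
\end{equation}

\paragraph{Worst-case complexities.}
Fix arbitrary points $z_i$ and weights $\alpha_i$, and let $S_I=\sum_{i:z_i\in I}\sigma_i\alpha_i$. Then $\sum_i\sigma_i\alpha_ih(z_i)=\sum_Ih(I)S_I$ and $\E\sum_IS_I^2=\sum_i\alpha_i^2$. When $\sum_i\alpha_i^2\le n$, \eqref{eq:l2} and Cauchy--Schwarz bound the expected supremum over $\cH_n$ by $n\|c\|_2$. Thus $\bB(n)\le\|c\|_2<B$ for $\cH_n$.

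For $\cH_n^+$, take $2n$ points and $\sum_i\alpha_i^2\le2n$. Let $W(\sigma)=\max_{h\in\cH_n^+}\sum_Ih(I)S_I$. Each $S_I$ is symmetric, so $\E\sum_I(S_I)_+^2\le n$. Since $h\ge0$, \eqref{eq:l2} gives $\E W\le n\|c\|_2$. Bounded differences give $\mathrm{Var}\,W\le2nb_0^2$. The supremum of the absolute value is $\max\{W(\sigma),W(-\sigma)\}$, whose expectation is
\[
\E W+\tfrac12\E|W(\sigma)-W(-\sigma)|\le\E W+\sqrt{\mathrm{Var}\,W}.
\]
So for $\cH_n^+$ we have $2\bB(2n)\le\|c\|_2+b_0\sqrt{2/n}$, which is less than $B$ for large $n$.

\paragraph{Behavior under the mixture and its components.}
Let $P\in\{Q,\cD_1,\dots,\cD_m\}$, and draw $n$ samples from $P$, with empirical measure $P_n$. Since $P\le Q/a_0$, each piece has $P$-measure at most $1/(a_0n^3)$. With probability at least $1-1/(2a_0n)$, the samples therefore lie in distinct pieces. Let $N_l$ be the number of samples in $E_l$, and put
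\[
T_n=\frac1n\sum_lc_l\min\{N_l,k_l\}.
\]
Suppose the samples lie in distinct pieces. A function in $\cH_n$ is then nonzero on at most $\min\{N_l,k_l\}$ samples in $E_l$, and it can take any prescribed signs on that many. Hence
\[
\hRad_n(\cH_n)=T_n,\qquad\max_{h\in\cH_n^+}P_nh=T_n.
\]
Every $h\in\cH_n^+$ is supported on at most $n$ pieces, so $0\le Ph\le b_0/(a_0n^2)$. Thus the generalization error of $\cH_n^+$ is within $b_0/(a_0n^2)$ of $T_n$.

By the law of large numbers, $T_n\to\sum_lc_l\min\{P(E_l),q_l\}$ in probability. The limit is $Qc$ when $P=Q$. By \eqref{eq:cell}, it is $Q[c\,\omega_j]$ when $P=\cD_j$. So $\hRad_n(\cH_n)$ and the generalization error of $\cH_n^+$ converge in probability to these limits. They are uniformly bounded, so their expectations converge too. Both (a) and (b) now follow from \eqref{eq:strict}. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}

Sufficiency follows from Proposition~\ref{prop:rad} and the third bound of Corollary~\ref{cor:explicit}.

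For necessity, put $r_j=r$ and $r_k=B$ for $k\ne j$. By Theorem~\ref{thm:opt}(a), $K$-homogeneity implies $\Psi(\mathbf r,B)\le Kr$. All prices are positive and $\rho$ is continuous, so the infimum defining $\Psi$ is attained at some $\kappa$. The triangle inequality gives $\rho(\kappa_je_j)\le\rho(\kappa)+\sum_{k\ne j}\kappa_k$. Hence
\[
\kappa_jr+B\rho(\kappa_je_j)\le Kr .
\]
In particular $\kappa_j\le K$, so $1-\kappa_j\omega_j\ge1/2$ on $\{p_j<1/(2K)\}$. Therefore $\frac12B\sqrt{\pi_j(2K)}\le Kr$. \qed

\subsection{Proof of Corollary~\ref{cor:cover}}

The constraint defining $C^*$ says that $\rho(\kappa)=0$, so the bound on $\Rad_n$ follows from Proposition~\ref{prop:rad}. Since $\sum_ja_jp_j=1$, at almost every point some $p_j$ is at least one. So $\kappa=\mathbf 1$ is feasible. With $M=\max_j\|p_j\|_\infty\ge1$ we have $\omega_j\ge p_j/M$, so $\kappa_j=Ma_j$ is also feasible. This gives the two bounds on $C^*$.

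Suppose a constant $C$ is valid for all classes and all $n$. By Theorem~\ref{thm:opt}(a), $\Psi(\mathbf 1,B)\le C$ for every $B>0$. The minimizers $\kappa^B$ satisfy $\sum_j\kappa_j^B\le C$ and $\rho(\kappa^B)\le C/B$. Any limit point as $B\to\infty$ is feasible, so $C^*\le C$. \qed

\section{Proofs for Gaussians and Hyperplanes}

\subsection{Proof of Theorem~\ref{thm:special}}

\paragraph{Upper bounds.}
By Proposition~\ref{prop:rad}, Corollary~\ref{cor:explicit} with $K=2$, and Theorem~\ref{thm:main}, it suffices to show $\pi_j(2)\le\phi(\tau)^2$. The components are mutually absolutely continuous. For $s>0$, Markov's inequality and convexity give
\[
\pi_j(2)\le2^{-s}\,\E_{\cD_j}\Big(\frac{d\tD}{d\cD_j}\Big)^{1+s}\le2^{-s}\max_kM_k(s),\qquad M_k(s)=\E_{\cD_j}\Big(\frac{d\cD_k}{d\cD_j}\Big)^{1+s}.
\]

For Gaussians, $M_k(s)\le e^{s(s+1)\tau^2/2}$, which is at most $e^{s^2\tau^2}$ when $s\ge1$. Taking $s=1/(3\tau^2)\ge1$ gives
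\[
\pi_j(2)\le\exp\Big(-\frac{3\log2-1}{9\tau^2}\Big)\le\exp\Big(-\frac{2}{17\tau^2}\Big).
\]

For hyperplanes, conditioning on $x$ gives, whenever $s(s+1)\tau^2<1$,
\[
M_k(s)=\E_x\exp\Big(\frac{s(s+1)\langle x,w_k^\star-w_j^\star\rangle^2}{2\zeta^2}\Big)\le\big(1-s(s+1)\tau^2\big)^{-1/2}.
\]
Take $s=1/(2\tau)\ge1$, so that $s(s+1)\tau^2\le1/2$. Then $\pi_j(2)\le2^{1/2-1/(2\tau)}\le2^{-1/(4\tau)}$.

\paragraph{Lower bounds.}
By symmetry, take $j=1$. Let $\Lambda=d\cD_2/d\cD_1$, so that $p_1=2/(1+\Lambda)$. If $\Lambda\ge4K$, then $p_1<1/(2K)$. With $\beta=\log(4K)$, it follows that
\[
\pi_1(2K)\ge\tfrac12\,\cD_2\{\log\Lambda\ge\beta\}.
\]
Let $g,g'$ be independent standard normal variables. Under $\cD_2$, the variable $\log\Lambda$ has the law of $\tau g+\tau^2/2$ for Gaussians, and of $\tau gg'+\tau^2g'^2/2$ for hyperplanes. Use $\Pr(g\ge x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}$ for $x\ge0$, together with $\tau\le1/2$. In the two models respectively, we get
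\[
\pi_1(2K)\ge\tfrac12\Pr(g\ge\beta/\tau)\ge e^{-2C_K/\tau^2},
\qquad
\pi_1(2K)\ge\tfrac12\Pr\big(g\ge\sqrt{\beta/\tau}\big)^2\ge e^{-2C_K/\tau},
\]
for a suitable constant $C_K$. Both mixtures are nonatomic, so Corollary~\ref{cor:iff} gives $\pi_1(2K)\le(2Kr/B)^2$. Taking logarithms completes the proof. \qed

\end{document}
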